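\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Equilibrium of the Order Flow Auction]{A Short Analysis of the Builders' Equilibrium in the Order Flow Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ma, Tang and Yao model the order flow auction under proposer-builder separation as a game among block builders. Their main theorem states that two builders have a unique pure-strategy Nash equilibrium, and gives it in closed form. Its proof relies on a numerical minimization. We give a short proof by hand. One factorization of the marginal utility yields existence and uniqueness for any number $M\ge 2$ of builders, whether bids range over all positive numbers or over compact intervals of them. The closed form for $M=2$ then follows by ordering the roots of a quartic. Neither step needs concavity of the utilities. The closed form applies when the bid constraints do not bind, as with the arbitrarily small bid floor of the original model. We also solve the two-builder game when that floor binds.
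\end{abstract}

\maketitle

\section{Introduction}

Whoever chooses and orders the transactions in a block of a blockchain can profit from doing so. This profit is called maximal extractable value (MEV). Under proposer-builder separation (PBS), specialized builders bid for the right to supply the next block. In an order flow auction (OFA), they also bid for users' orders. An order pays off only if its buyer goes on to supply the block, so the two auctions have to be analyzed together.

\smallskip
\noindent\textbf{The Equilibrium Theorem.}
Ma, Tang and Yao \cite{MTY} combine the two auctions into one game. They show that a pure-strategy Nash equilibrium exists for $M$ builders, and that for $M=2$ it is unique and given by an explicit root of a quartic \cite[Theorems 3.4, 3.8 and 3.9]{MTY}.

Their argument first establishes concavity of the utilities and applies Rosen's theorem \cite{Rosen}. It then separates three possible sign patterns for the roots of the quartic and excludes two. Finally, it must decide which of the four expressions in the quartic formula is the positive root. This is reduced to an inequality in four parameters, involving nested radicals and an arccosine, which is checked by running a local optimizer from one starting point.

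\smallskip
\noindent\textbf{Main Contributions.}
\begin{enumerate}
\item We obtain existence and uniqueness together from one first derivative and the intermediate value theorem (Theorem~\ref{thm:unique}). The argument covers pure strategies for every $M\ge2$, with bids in $(0,\infty)$ or in compact subintervals. It drops the assumption in \cite{MTY} that the auctioned order is worth no more than the builder's other MEV.
\item We prove the closed form for $M=2$ and non-binding constraints without case analysis or numerical computation (Theorem~\ref{thm:closed}). After centering, the quantity $S$ in the quartic formula is the midpoint of the two largest roots. The choice of root therefore requires no inequality in the parameters of the game.
\item In \cite{MTY}, bids have an arbitrarily small floor $\epsilon$, and the equilibrium is written as $\max\{h_i^*,\epsilon\}$. We show that this expression can fail when $\epsilon$ is not small, and give the two-builder equilibrium in that case (Proposition~\ref{prop:floor}). This supplement is not used in the main proof.
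\end{enumerate}

\smallskip
\noindent\textbf{Related Literature.}
The model, the quartic, the closed form and the points $-2,-\frac12,0$ at which we evaluate the quartic all come from \cite{MTY}. We know of no other proof of their theorem. Their results on validators' stakes are a separate matter and are not treated here.

Reducing a contest to one monotone equation in the total bid is the method of Szidarovszky and Okuguchi \cite{SO}, developed under the name of share functions by Cornes and Hartley \cite{CH}. Uniqueness theorems are also known for contests with budget constraints \cite{Yamazaki} and with general preferences \cite{DMS}. When the auctioned order is worthless, the builders' game is a winner-pay contest, a class studied by Yates \cite{Yates}. See \cite{GNR} for a related procurement mechanism. Our step is to find the factorization \eqref{eq:factor}, which makes the share function method apply directly to the builders' game.

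Lemma~\ref{lem:quartic} is classical in substance. It combines Descartes' factorization of a quartic with Vi\`ete's trigonometric solution of a cubic, keeping track of the order of the roots. See \cite{Janson,Krvavica} for the formulas, and \cite{Hanson} for their use in computing a largest eigenvalue. We include a full proof, and none of our arguments depends on a result from the works cited.

\smallskip
\noindent\textbf{Organization of the paper:}
Section~\ref{sec:model} recalls the game, and Section~\ref{sec:analysis} contains the whole proof of the equilibrium theorem. Section~\ref{sec:floor} treats a binding floor and gives an example. Section~\ref{sec:concl} concludes.

\section{The OFA Model}\label{sec:model}

There are $M\ge2$ builders, indexed by $[M]=\{1,\dots,M\}$. Builder $i$ expects MEV $\bar f_i$ from supplying the block, and a further $\bar v_i$ if it also holds the auctioned order. It chooses a bid $h_i$ from a set $B_i$. Write
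\[
H=\sum_{j=1}^M h_j,\qquad x_i=\frac{h_i}{H}
\]
for the total bid and the share of builder $i$. The builder wins each of the two auctions independently with probability $x_i$. Its utility in \cite{MTY} is
\begin{equation}\label{eq:utility}
\pi_i(h_i\mid h_{-i})=\bar f_i x_i+\bar v_i x_i^2-h_ix_i,
\end{equation}
where $h_{-i}$ lists the other bids.

\begin{assumption}\label{ass}
For every $i\in[M]$, we have $\bar f_i>0$ and $\bar v_i\ge0$, and $B_i$ is either $(0,\infty)$ or an interval $[\ell_i,u_i]$ with $0<\ell_i\le u_i<\infty$.
\end{assumption}

\begin{remark}
The hypothesis in \cite{MTY} is the stronger condition $\bar f_i\ge\bar v_i>0$. The first version of that paper takes $B_i=(0,\infty)$. The revised version proves existence for compact intervals, and then works with $B_i=[\epsilon,\bar f_i+\bar v_i]$ for an arbitrarily small $\epsilon>0$. Assumption~\ref{ass} covers all of these settings.
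\end{remark}

\begin{definition}
A profile $h\in B_1\times\dots\times B_M$ is a (pure-strategy) Nash equilibrium if, for each $i$, the bid $h_i$ maximizes $\pi_i(\,\cdot\mid h_{-i})$ over $B_i$.
\end{definition}

\section{Analysis of the builders' game}\label{sec:analysis}

Section~\ref{sec:M} proves existence and uniqueness, and Section~\ref{sec:two} computes the equilibrium of two builders.

\subsection{Nash Equilibrium for \texorpdfstring{$M$}{M} Builders}\label{sec:M}

For $0<x<1$, define
\[
g_i(x)=\Big(\frac{\bar f_i}{x}+2\bar v_i\Big)\,\frac{1-x}{2-x}.
\]
Both factors are positive, continuous and strictly decreasing, and $g_i$ runs from $\infty$ to $0$. Hence it has a continuous inverse $\sigma_i:(0,\infty)\to(0,1)$, which decreases strictly from $1$ to $0$.

Let $\tau_i(H)$ be the point of the interval $B_i/H$ nearest to $\sigma_i(H)$. Thus $\tau_i=\sigma_i$ if $B_i=(0,\infty)$, and otherwise
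\begin{equation}\label{eq:tau}
\tau_i(H)=\min\Big\{\frac{u_i}{H},\ \max\Big\{\frac{\ell_i}{H},\ \sigma_i(H)\Big\}\Big\}.
\end{equation}

\begin{lemma}\label{lem:share}
Under Assumption~\ref{ass}, a profile $h\in B_1\times\dots\times B_M$ is a Nash equilibrium if and only if $x_i=\tau_i(H)$ for all $i\in[M]$.
\end{lemma}

\begin{proof}
Fix $h_{-i}$. Since $\partial x_i/\partial h_i=(1-x_i)/H$, differentiating \eqref{eq:utility} gives
\begin{equation}\label{eq:factor}
\frac{\partial\pi_i}{\partial h_i}
=\frac{(\bar f_i+2\bar v_ix_i)(1-x_i)}{H}-x_i(2-x_i)
=\frac{x_i(2-x_i)}{H}\,\big(g_i(x_i)-H\big).
\end{equation}
Raising $h_i$ raises both $x_i$ and $H$, so it strictly lowers $g_i(x_i)-H$. The derivative therefore vanishes at most once, and can change sign only from positive to negative. So $h_i$ is optimal exactly when the derivative is zero, or is positive with $h_i=\max B_i$, or is negative with $h_i=\min B_i$. By \eqref{eq:factor}, the derivative has the sign of $\sigma_i(H)-x_i$. These alternatives thus say that $x_i$ is the point of $B_i/H$ nearest to $\sigma_i(H)$.
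\end{proof}

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{ass}, the game with $M\ge2$ builders has exactly one pure-strategy Nash equilibrium.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:share}, the equilibria correspond one-to-one, through $h_i=H\tau_i(H)$, to the solutions $H>0$ of
\[
\tau_1(H)+\dots+\tau_M(H)=1.
\]
Each $\tau_i$ is continuous, strictly decreasing and tends to $0$ as $H\to\infty$, because the maximum and minimum in \eqref{eq:tau} preserve these properties. For small $H$ we have $\tau_i(H)\ge\sigma_i(H)>\frac12$ for all $i$, so the sum exceeds $1$. Hence there is exactly one solution.
\end{proof}

\subsection{The Closed Form for \texorpdfstring{$M=2$}{M=2} Builders}\label{sec:two}

For a real quartic $Q(\lambda)=a\lambda^4+b\lambda^3+c\lambda^2+d\lambda+e$, the quartic formula uses the quantities
\begin{equation}\label{eq:data}
\begin{gathered}
p=\frac{8ac-3b^2}{8a^2},\qquad q=\frac{b^3-4abc+8a^2d}{8a^3},\\
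\Delta_0=c^2-3bd+12ae,\qquad
\Delta_1=2c^3-9bcd+27b^2e+27ad^2-72ace,\\
\varphi=\arccos\frac{\Delta_1}{2\sqrt{\Delta_0^3}},\qquad
S=\frac12\sqrt{-\frac23p+\frac{2}{3a}\sqrt{\Delta_0}\,\cos\frac\varphi3}.
\end{gathered}
\end{equation}
Centering gives $Q(y-\frac b{4a})=a(y^4+py^2+qy+r)$ for some $r$. The invariants $\Delta_0,\Delta_1$ are unchanged by a shift of the variable,\footnote{To check this, note that the coefficients of $Q(\lambda+t)$ satisfy $(a,b,c,d,e)'=(0,4a,3b,2c,d)$ as functions of $t$. Hence $\Delta_0'=6bc-3(4ad+2bc)+12ad=0$ and $\Delta_1'=18bc^2-9(4acd+3b^2d+2bc^2)+27(8abe+b^2d)+108acd-72(3abe+acd)=0$.} so
\begin{equation}\label{eq:inv}
\Delta_0=a^2(p^2+12r),\qquad \Delta_1=a^3(2p^3+27q^2-72pr).
\end{equation}

\begin{lemma}\label{lem:quartic}
If $a>0$ and $Q$ has four distinct real roots, then $\varphi$ and $S$ are real, $S>0$, and the largest root of $Q$ is
\[
-\frac b{4a}+S+\frac12\sqrt{-4S^2-2p-\frac qS}.
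\]
\end{lemma}

\begin{proof}
Let $y_1>y_2>y_3>y_4$ be the roots of the centered quartic. Their sum is $0$. For $j\in\{2,3,4\}$, put $s=y_1+y_j$ and $m=y_1y_j$, and let $n$ be the product of the other two roots. Then $y^4+py^2+qy+r=(y^2-sy+m)(y^2+sy+n)$, that is,
\begin{equation}\label{eq:mn}
m+n=s^2+p,\qquad s(m-n)=q,\qquad mn=r.
\end{equation}
It follows that $s^2(s^2+p)^2-q^2=4rs^2$. In terms of $w=a(3s^2+2p)$, and by \eqref{eq:inv}, this reads
\begin{equation}\label{eq:cubic}
w^3-3\Delta_0w=\Delta_1.
\end{equation}
The three values of $s^2$ decrease strictly with $j$, since their successive differences are $(y_2-y_3)(y_1-y_4)$ and $(y_3-y_4)(y_1-y_2)$. So \eqref{eq:cubic} has three distinct real roots, and $j=2$ gives the largest.

In particular, the discriminant $27(4\Delta_0^3-\Delta_1^2)$ is positive, so $\Delta_0>0$ and $0<\varphi<\pi$. The substitution $w=2\sqrt{\Delta_0}\cos\theta$ turns \eqref{eq:cubic} into $\cos3\theta=\cos\varphi$. The three roots correspond to $\theta=\varphi/3$ and $\theta=(\varphi\pm2\pi)/3$, and the first is the largest.

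For $j=2$ we therefore have $a(3s^2+2p)=2\sqrt{\Delta_0}\cos(\varphi/3)$, which says $s^2=4S^2$. As $y_1+y_2>0$, we get $y_1+y_2=2S$. Finally, \eqref{eq:mn} gives $2m=s^2+p+q/s$, so
\[
(y_1-y_2)^2=s^2-4m=-4S^2-2p-\frac qS.
\]
The lemma follows from $y_1=S+\frac12(y_1-y_2)$.
\end{proof}

\begin{theorem}\label{thm:closed}
Let $M=2$, $\bar f_i>0$ and $\bar v_i\ge0$. Define $p,q,S$ by \eqref{eq:data} with
\begin{equation}\label{eq:coef}
\begin{gathered}
a=\bar f_1,\qquad b=3\bar f_1+2\bar v_1,\qquad c=2\bar f_1-2\bar f_2+4\bar v_1-4\bar v_2,\\
d=-(3\bar f_2+2\bar v_2),\qquad e=-\bar f_2.
\end{gathered}
\end{equation}
For $B_1=B_2=(0,\infty)$, the unique pure-strategy Nash equilibrium $(h_1^*,h_2^*)$ is given by
\begin{align*}
\lambda^*&=-\frac{3\bar f_1+2\bar v_1}{4\bar f_1}+S+\frac12\sqrt{-4S^2-2p-\frac qS},\\
h_1^*&=\frac{\lambda^*(\bar f_1\lambda^*+\bar f_1+2\bar v_1)}{(1+2\lambda^*)(1+\lambda^*)}
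=\frac{\bar f_2+(\bar f_2+2\bar v_2)\lambda^*}{\lambda^*(2+\lambda^*)(1+\lambda^*)},
\qquad h_2^*=\lambda^*h_1^*.
\end{align*}
It remains the unique equilibrium for any $B_1,B_2$ as in Assumption~\ref{ass} with $h_i^*\in B_i$. In particular, if $B_i=[\epsilon,\bar f_i+\bar v_i]$ and $0<\epsilon\le\min\{h_1^*,h_2^*\}$, the equilibrium bids are $\max\{h_i^*,\epsilon\}=h_i^*$.
\end{theorem}

\begin{proof}
Let $h^*$ be the equilibrium on $(0,\infty)^2$ given by Theorem~\ref{thm:unique}. By Lemma~\ref{lem:share}, it satisfies $H=g_i(x_i)$, so
\begin{equation}\label{eq:bid}
h_i^*=x_ig_i(x_i)=(\bar f_i+2\bar v_ix_i)\frac{1-x_i}{2-x_i}<\bar f_i+\bar v_i,
\end{equation}
where the inequality holds because the fraction is less than $\frac12$. Put $\lambda=h_2^*/h_1^*$. Substituting $x_1=1/(1+\lambda)$ and $x_2=\lambda/(1+\lambda)$ in \eqref{eq:bid} gives the two stated expressions for $h_1^*=h_2^*/\lambda$, with $\lambda$ in place of $\lambda^*$. Equating them shows that $\lambda$ is a positive root of
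\[
P(\lambda)=\lambda^2(2+\lambda)(\bar f_1\lambda+\bar f_1+2\bar v_1)-(1+2\lambda)\big(\bar f_2+(\bar f_2+2\bar v_2)\lambda\big),
\]
the quartic with coefficients \eqref{eq:coef}. It tends to $+\infty$ in both directions, and
\[
P(-2)=-3(\bar f_2+4\bar v_2)<0,\quad
P(-\tfrac12)=\tfrac3{16}(\bar f_1+4\bar v_1)>0,\quad
P(0)=-\bar f_2<0.
\]
So $P$ has one root in each of $(-\infty,-2)$, $(-2,-\frac12)$, $(-\frac12,0)$ and $(0,\infty)$. Thus $\lambda$ is the largest of four distinct real roots, and Lemma~\ref{lem:quartic} gives $\lambda=\lambda^*$.

An equilibrium remains one when the strategy sets shrink but still contain it, and Theorem~\ref{thm:unique} gives uniqueness in the smaller game. Together with the bound in \eqref{eq:bid}, this proves the last two assertions.
\end{proof}

\begin{remark}
Substituting \eqref{eq:coef} in \eqref{eq:data} gives the expressions printed in \cite[Theorem 3.9]{MTY}. The inequality tested numerically there is $8S^3-q>0$. We have not needed it, but it holds for every quartic in Lemma~\ref{lem:quartic}. Indeed, $S>y_2$, and \eqref{eq:mn} with $j=2$ gives
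\[
8S^3-q=2S(4S^2-m+n)=2S\Big[(S-y_3)(S-y_4)+\tfrac14(y_1-y_2)^2\Big]>0.
\]
\end{remark}

\section{A Binding Floor and a Numerical Example}\label{sec:floor}

Theorem~\ref{thm:closed} covers every sufficiently small floor, which is the setting of \cite{MTY}. The remaining floors lead to a cubic equation.

\begin{proposition}\label{prop:floor}
In the setting of Theorem~\ref{thm:closed}, label the builders so that $h_1^*\le h_2^*$. Let $B_i=[\epsilon,\bar f_i+\bar v_i]$, where $h_1^*<\epsilon\le\min_i(\bar f_i+\bar v_i)$. Then the unique pure-strategy Nash equilibrium is $(\epsilon,\max\{\epsilon,\rho\epsilon\})$, where $\rho$ is the unique positive solution of
\begin{equation}\label{eq:rho}
\epsilon\rho(1+\rho)(2+\rho)=\bar f_2+(\bar f_2+2\bar v_2)\rho.
\end{equation}
\end{proposition}

\begin{proof}
Let $h$ be the equilibrium, with total $H$, and let $H^*=h_1^*+h_2^*$. As in \eqref{eq:bid}, $xg_i(x)<\bar f_i+\bar v_i$ for all $x\in(0,1)$. So the derivative \eqref{eq:factor} is always negative at the upper end of $B_i$. Hence $x_i\ge\sigma_i(H)$, with equality if $h_i>\epsilon$. Summing over $i$ and comparing with $\sigma_1(H^*)+\sigma_2(H^*)=1$ gives $H\ge H^*$.

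Suppose $h_1>\epsilon$. Then $x_1=\sigma_1(H)\le\sigma_1(H^*)\le\frac12$, so $h_2\ge h_1>\epsilon$ and $x_2=\sigma_2(H)$. This forces $h=h^*$, contradicting $h_1^*<\epsilon$. Thus $h_1=\epsilon$.

At $h_2=t\epsilon$, the marginal utility of builder $2$ has the sign of $g_2(t/(1+t))-\epsilon(1+t)$. On $t>0$, this decreases strictly from $\infty$ to $-\infty$, and it vanishes exactly when $t$ solves \eqref{eq:rho}. The best response in $B_2$ is therefore $\max\{\epsilon,\rho\epsilon\}$.
\end{proof}

For example, take $\bar f_1=\bar v_1=\bar v_2=3$ and $\bar f_2=12$. Then $g_1(\frac13)=g_2(\frac23)=6$, so $h^*=(2,4)$. With $\epsilon=3$, the expression $\max\{h_i^*,\epsilon\}$ gives the profile $(3,4)$. This is not an equilibrium: $g_2(\frac47)=\frac{81}{10}>7$, so builder $2$ gains by bidding more. Here \eqref{eq:rho} becomes $\rho^3+3\rho^2-4\rho-4=0$, and the equilibrium is $(3,3\rho)\approx(3,4.47)$. The smallness of $\epsilon$ in \cite{MTY} therefore cannot simply be dropped.

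\section{Conclusions}\label{sec:concl}

The equilibrium theorem of Ma, Tang and Yao follows from two elementary facts. Each builder's optimal share decreases with the total bid, which gives a unique pure-strategy equilibrium for all $M\ge2$ under Assumption~\ref{ass}. The trigonometric form of the quartic formula pairs the two largest of four distinct real roots, which identifies the equilibrium of two unconstrained builders.

\begin{thebibliography}{99}

\bibitem{CH} R. Cornes and R. Hartley. Asymmetric contests with general technologies. \emph{Economic Theory}, 26(4):923--946, 2005.

\bibitem{DMS} A. Dickson, I. A. MacKenzie, and P. Sekeris. Contests with general preferences. Strathclyde Discussion Papers in Economics, No.~16-08, 2016.

\bibitem{GNR} P. Garimidi, M. Neuder, and T. Roughgarden. Beyond winner-take-all procurement auctions. arXiv:2603.27779, 2026.

\bibitem{Hanson} A. J. Hanson. The quaternion-based spatial coordinate and orientation frame alignment problems. arXiv:1804.03528, 2018.

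\bibitem{Janson} S. Janson. Roots of polynomials of degrees 3 and 4. arXiv:1009.2373, 2010.

\bibitem{Krvavica} N. Krvavica. Explicit expressions for real roots of a quartic equation. arXiv:1902.08807, 2019.

\bibitem{MTY} R. Ma, W. Tang, and D. Yao. Analysis of the order flow auction under proposer-builder separation on blockchain. arXiv:2502.12026, 2025. Theorem numbers refer to the revised version; the two-builder results are Theorems 3.5 and 3.6 in the first version.

\bibitem{Rosen} J. B. Rosen. Existence and uniqueness of equilibrium points for concave $N$-person games. \emph{Econometrica}, 33(3):520--534, 1965.

\bibitem{SO} F. Szidarovszky and K. Okuguchi. On the existence and uniqueness of pure Nash equilibrium in rent-seeking games. \emph{Games and Economic Behavior}, 18:135--140, 1997.

\bibitem{Yamazaki} T. Yamazaki. On the existence and uniqueness of pure-strategy Nash equilibrium in asymmetric rent-seeking contests. \emph{Journal of Public Economic Theory}, 10:317--327, 2008.

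\bibitem{Yates} A. J. Yates. Winner-pay contests. \emph{Public Choice}, 147:93--106, 2011.

\end{thebibliography}

\end{document}
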